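\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathsf{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\EX}{\mathsf{EX}\,}
\newcommand{\EF}{\mathsf{EF}\,}
\newcommand{\EG}{\mathsf{EG}\,}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\may}{\mathrel{\mathrm{may}}}
\newcommand{\pass}{\mathrm{pass}}
\newcommand{\pstop}{\mathrm{stop}}
\newcommand{\ch}{\mathbin{\Box}}
\newcommand{\Obs}{\mathrm{Obs}}
\newcommand{\RT}{\mathrm{RT}}
\newcommand{\FT}{\mathrm{FT}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\go}[1]{\xrightarrow{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
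\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Computation Tree Logic and Failure Trace Testing:\\
  A Refutation of Their Equivalence and a Partial Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Bruda, Singh, Uddin, Zhang, and Zuo state that every failure trace
  test has an equivalent formula of computation tree logic (CTL), and
  conversely. This theorem is false, so it has no proof, simpler or
  otherwise. We refute it in a few lines, assuming of the logic only
  that negation is classical. With three actions available, each
  direction also fails on its own, under both of their conversions of
  processes into Kripke structures. We then prove a replacement, for
  finite alphabets and for the standard CTL semantics on their second
  conversion. Every test is equivalent to a countable disjunction of
  CTL formulae, and every finite acyclic test to a single computable
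  formula. Every CTL formula has a computable finite-state test that
  is the most permissive of its sound tests. This test is equivalent
  to the formula whenever any test is, and it is decidable whether
  that happens.

  \medskip\noindent
  \textbf{Keywords:} model checking, model-based testing, failure
  trace, may testing, computation tree logic, expressiveness
\end{abstract}

\section{Introduction}

A reactive system can be verified against a logical specification or
against an algebraic one. Model checking takes the first route and
evaluates a temporal formula on a Kripke structure. Model-based
testing takes the second and runs tests alongside a labelled
transition system. A translation between formulae and tests would let
a designer mix the two styles in one specification.

Bruda et al.\ \cite[Theorem~4]{bruda19} announce such a translation.
They give two conversions $\KK$ and $\XX$ of processes into Kripke
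structures. For $M\in\{\KK,\XX\}$, call a failure trace test $t$ and a
CTL formula $f$ \emph{equivalent under $M$} when
\[
  p\may t \iff M(p)\models f \qquad\text{for every process } p.
\]
Their theorem asserts that, under either conversion, every test has an
equivalent formula and every formula an equivalent test, and that both
can be found algorithmically.

We set out to simplify the proof of this theorem. That cannot be done,
because the statement is false. The process
$a;\pstop\ch a;a;\pstop$ can always choose to behave like $a;\pstop$,
and so may pass every test that $a;\pstop$ may pass. Hence no test
says ``two consecutive $a$'s are impossible''. The test $a;a;\pass$
says the opposite, and CTL is closed under negation. The two
formalisms therefore cannot express the same properties.

Theorem~\ref{th-no} makes this argument precise and shows that, with
three actions, neither formalism contains the other.
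Theorem~\ref{th-yes} then recovers a conversion in each direction, for
finite alphabets and the standard CTL semantics on $\XX(p)$. Tests
become disjunctions of formulae, which are finite for finite acyclic
tests. Formulae become optimal sound tests, which are exact whenever
an exact test exists.

Sections~\ref{s-prelim} and~\ref{s-prev} contain definitions and
related work, and Section~\ref{s-conv} recalls $\KK$ and $\XX$. The
refutation occupies Section~\ref{s-no} and the repair
Section~\ref{s-yes}. Section~\ref{s-end} concludes. The two published
results that we import are labelled as Propositions. No result of
\cite{bruda19} is used.

\section{Preliminaries}
\label{s-prelim}

\subsection{Temporal Logic}

A Kripke structure is a directed graph with designated initial states,
in which each state is labelled by a set of atomic propositions. As in
\cite{bruda19}, a state without successors receives an edge to an
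unlabelled sink that has a self-loop. Path quantifiers range over
infinite paths.

CTL formulae are the finite expressions
\[
  f ::= \top \mid a \mid \lnot f \mid f\land f \mid \EX f \mid
  \E[f\U f] \mid \EG f ,
\]
where $a$ is atomic. The other operators are the usual abbreviations.
The formula $\EX f$ holds if some successor satisfies $f$, and $\EF f$
if some reachable state does. The formula $\EG f$ holds if $f$ holds
all along some path, and $\E[f\U g]$ if some path reaches a state
satisfying $g$, with $f$ true at all earlier states. Thus
\begin{equation}
  \label{eq-exp}
  \E[f\U g]\equiv g\lor(f\land\EX\E[f\U g]),\qquad
  \EG f\equiv f\land\EX\EG f .
\end{equation}
The logic CTL* allows temporal operators to be nested without
intervening path quantifiers. A \emph{bisimulation} is a relation
between equally labelled states such that, for any two related states,
every successor of either is related to a successor of the other.

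\begin{proposition}[\cite{bcg88,cgp99}]
  \label{p-bisim}
  States related by a bisimulation satisfy the same CTL* formulae.
\end{proposition}

The next result is needed only for the algorithmic claims of
Lemma~\ref{l-eff}. A tree is rooted and has all its nodes at finite
depth.

\begin{proposition}[Rabin \cite{rabin69}]
  \label{p-rabin}
  It is decidable whether a given sentence of monadic second-order
  logic (MSO), over the child relation and finitely many unary
  predicates, holds in some countable labelled tree.
\end{proposition}

\subsection{Processes and Failure Trace Tests}

Fix a countable set $A$ of visible actions. A \emph{process} is a
state of a countable labelled transition system (LTS) with labels in
$A\cup\{\tau\}$, where $\tau$ is the internal action. It is
\emph{$\tau$-free} if no reachable state has a $\tau$-transition. A
\emph{test} may also use the labels $\theta$ (deadlock detection) and
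$\gamma$ (success). For a process or test $s$ we put
$I(s)=\{a\in A: s\go{a}s' \text{ for some } s'\}$.

We use TLOTOS notation \cite{langerak89}, with recursive definitions
allowed as in \cite{bruda19}. The term $\pstop$ has no transitions,
and $\pass\go{\gamma}\pstop$. The term $x;t$ has the single transition
$x;t\go{x}t$; we write $\tau;t$ for the TLOTOS term $\mathbf{i};t$.
The choices $t_1\ch t_2$ and $\Sigma T$ have all the transitions of
their arguments. Prefixing binds more tightly than choice. In processes
we often omit a final $\pstop$.

The composition $p\|t$ of a process and a test has the following
moves.\footnote{The rule for internal moves of the test is misprinted
  in \cite{bruda19}, with target $p'\|t$ in place of $p\|t'$.}
\begin{enumerate}
\item If $p\go{\tau}p'$ then $p\|t\go{\tau}p'\|t$. If $t\go{\tau}t'$
  then $p\|t\go{\tau}p\|t'$.
\item If $p\go{a}p'$ and $t\go{a}t'$ with $a\in A$, then
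  $p\|t\go{a}p'\|t'$.
\item If $t$ has a $\gamma$-transition then $p\|t\go{\gamma}\pstop$.
\item If $t\go{\theta}t'$ and none of the rules above applies to
  $p\|t$, then $p\|t\go{\theta}p\|t'$.
\end{enumerate}
A maximal run has outcome $\top$ if it ends with $\gamma$, and $\bot$
otherwise. The set of outcomes of $p\|t$ is $\Obs(p,t)$. We write
$p\may t$, and say that $p$ \emph{passes} $t$, if $\top\in\Obs(p,t)$.
Must testing asks instead that $\Obs(p,t)=\{\top\}$.

\section{Previous Work}
\label{s-prev}

The equivalence stated in \cite{bruda19} goes back to two papers of
Bruda and Zhang \cite{bz09,bz10}. We know of no earlier explicit
refutation, but the obstacles that we use are classical. Van
Glabbeek's spectrum \cite{glabbeek01} places failure trace and ready
trace semantics strictly below bisimilarity, which CTL characterizes on
finite structures \cite{bcg88}. The processes in Lemma~\ref{l-notest}
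are a standard example of this gap. Lemma~\ref{l-parity} adapts
Wolper's observation that temporal logic cannot count modulo two
\cite{wolper83}.

The closest comparison of tests and formulae is that of Cerone and
Hennessy \cite{ch10}, for tests without $\theta$. They identify the
may-testable fragment of recursive Hennessy--Milner logic, and their
Example~3.2 already shows that box modalities and conjunction lead
outside it.

The correspondence between $\theta$-tests and failure traces is due to
Langerak \cite{langerak89}; Lemma~\ref{l-aut} reproves it in the form
that we need. The conversion $\XX$, and the idea of expressing action
modalities in CTL over it, come from De~Nicola and Vaandrager
\cite{dnv90}. Asking for the best sound approximation of a
branching-time property is the idea behind the optimal monitors of
Aceto et al.\ \cite{aceto21}. Section~\ref{s-ctl-test} carries it over
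to CTL and tests that observe refusals. The construction there is a
filtration in the manner of Fischer and Ladner \cite{fl79}.

\section{Two Conversions of Processes into Kripke Structures}
\label{s-conv}

\subsection{The Compact Conversion}

We need $\KK(p)$ only for $\tau$-free $p$. Its states are the pairs
$\st{s,N}$ with $s$ an LTS state and $N\subseteq I(s)$, and such a
pair is labelled $N$. The only edge leaving $\st{s,\emptyset}$ is a
self-loop. For $N\neq\emptyset$ there is an edge
$\st{s,N}\to\st{s',O}$ exactly when $s\go{n}s'$ for all $n\in N$ and
there is a state $s''$ with $s'\go{o}s''$ for all $o\in O$. All the
pairs $\st{p,N}$ are initial.

An atom, or a formula that begins with a path quantifier, holds in
$\KK(p)$ if it holds at some initial state. Boolean combinations of
these are evaluated classically \cite[Definition~2]{bruda19}.

Figure~1 of \cite{bruda19} retains only the pairs in which $N$ is a
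singleton or $I(s)$ is empty. Our proofs apply to that variant too.

\subsection{The Conversion with Intermediate States}

The structure $\XX(p)$ contains every LTS state, labelled by a fresh
proposition $\Delta$. A transition $r\go{\tau}s$ becomes an edge
$r\to s$. A transition $r\go{a}s$ with $a\in A$ becomes a state
$(r,a,s)$ labelled $a$, with edges $r\to(r,a,s)\to s$. States without
transitions lead to the sink. The initial state is $p$, and
$\XX(p)\models f$ means that $f$ holds there. Formulae may mention
$\Delta$.

Two further conventions appear in \cite{bruda19}. Its until requires
the second argument to remain true forever, so it is $f\U\G g$ in our
notation. Its Definition~4 rewrites formulae so as to skip $\Delta$,
for instance replacing $a$ by $\Delta\U a$ and $\X f$ by
$\X(\Delta\U f)$. Negation is classical under both conventions, so
Theorem~\ref{th-no}(1) applies whichever of them is adopted.

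\section{CTL Is Not Equivalent to Failure Trace Testing}
\label{s-no}

\begin{theorem}
  \label{th-no}
  Both items of \cite[Theorem~4]{bruda19} are false. More precisely:
  \begin{enumerate}
  \item Let $A\neq\emptyset$, and let $\Vdash$ be any relation between
    processes and formulae such that $p\Vdash\lnot f$ iff
    $p\nVdash f$. Call $t$ and $f$ equivalent if
    $p\may t\iff p\Vdash f$ for all $p$. Then either the test
    $a;a;\pass$ (where $a\in A$) has no equivalent formula, or some
    formula has no equivalent test.
  \item If $|A|\geq3$, some CTL formula has no equivalent test under
    $\KK$ and none under $\XX$.
  \item If $|A|\geq3$, some finite acyclic test has no equivalent CTL
    formula under $\KK$, and some finite-state test has none under
    $\XX$.
  \end{enumerate}
\end{theorem}

Item~1, which by itself refutes the equivalence, is proved in
Section~\ref{s-compl}. Item~2 is Lemma~\ref{l-notest}, and Item~3
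consists of Lemmata~\ref{l-K} and~\ref{l-parity}. All the processes
involved are finite, acyclic, and $\tau$-free. The letters $a,b,c$
denote distinct actions.

\subsection{Tests Cannot Be Complemented}
\label{s-compl}

The \emph{ready trace} of a finite or infinite path
$p_0\go{a_1}p_1\go{a_2}\cdots$ of a $\tau$-free process is the
sequence $I(p_0)\,a_1\,I(p_1)\,a_2\cdots$. Let $\RT(p)$ be the set of
ready traces of the paths from $p$.

\begin{lemma}
  \label{l-replay}
  If $p$ and $q$ are $\tau$-free and $\RT(p)\subseteq\RT(q)$, then
  $\Obs(p,t)\subseteq\Obs(q,t)$ for every test $t$.
\end{lemma}

\begin{proof}
  For $\tau$-free $s$, every move of $s\|t'$ uses a transition of
  $t'$, and which transitions of $t'$ can be used depends on $s$ only
  through $I(s)$. A maximal run of $p\|t$ follows a path of $p$.
  Replace that path by a path of $q$ with the same ready trace, and
  keep the transitions of the test. The result is a maximal run of
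  $q\|t$ with the same outcome.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-no}(1)]
  Let $p=a;\pstop$ and $q=a;\pstop\ch a;a;\pstop$, so that
  $\RT(p)\subseteq\RT(q)$. The test $a;a;\pass$ is passed by $q$ and
  not by $p$. If $f$ is equivalent to it, then $p\Vdash\lnot f$ and
  $q\nVdash\lnot f$. A test equivalent to $\lnot f$ would be passed by
  $p$ and not by $q$, contrary to Lemma~\ref{l-replay}.
\end{proof}

This also locates an error in the original proof. Lemma~8 of
\cite{bruda19} claims that every test has a complement, whereas
$a;a;\pass$ has none.

\subsection{A Formula without an Equivalent Test}

Dropping negation from the logic does not help.

\begin{lemma}
  \label{l-notest}
  Let $g=\EX(\EF b\land\EF c)$ and
  \[
    u=a;(a;b\ch a;c),\qquad v=a;a;b\ch a;a;c .
  \]
  Then $\Obs(u,t)=\Obs(v,t)$ for every test $t$, while $M(u)\models g$
  and $M(v)\not\models g$ for both $M\in\{\KK,\XX\}$.
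\end{lemma}

\begin{proof}
  In both processes the maximal paths have the ready traces
  $\{a\}a\{a\}a\{x\}x\,\emptyset$ with $x\in\{b,c\}$. So
  $\RT(u)=\RT(v)$, and Lemma~\ref{l-replay} gives the first claim.

  Put $s=a;b\ch a;c$. The state $\st{s,\{a\}}$ of $\KK(u)$ and the
  state $(u,a,s)$ of $\XX(u)$ are successors of initial states. Each
  reaches both a state labelled $b$ and a state labelled $c$. In
  $\KK(v)$ and $\XX(v)$, a successor of an initial state either is the
  looping state $\st{v,\emptyset}$ or lies in just one of the two
  branches of $v$. It therefore reaches at most one of these labels.
\end{proof}

Since the sets of outcomes agree, $g$ is not captured by any suite of
tests either, however their may and must verdicts are combined.
Skipping $\Delta$ with the standard until leaves the example intact:
$\F(\Delta\U x)\equiv\F x$, and no successor of $u$ or $v$ is labelled
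$\Delta$.

\subsection{Tests without Equivalent Formulae}

The conversion $\KK$ loses information about refusals.

\begin{lemma}
  \label{l-K}
  No CTL formula is equivalent under $\KK$ to
  $t=a;(b;\pstop\ch\theta;\pass)$.
\end{lemma}

\begin{proof}
  Put $s_1=b;\pstop$, $s_2=c;c;\pstop$, and $s=s_1\ch s_2$. Let
  $p=a;s$ and $q=a;s_1\ch a;s_2$. Then $q$ passes $t$ by way of $s_2$.
  The process $p$ does not, because $s$ offers $b$ and so blocks
  $\theta$.

  The state $\st{s,\{b,c\}}$ of $\KK(p)$ is unreachable, since $b$ and
  $c$ lead from $s$ to different states. So the successors of
  $\st{p,\{a\}}$ with nonempty labels are $\st{s,\{b\}}$ and
  $\st{s,\{c\}}$. Those of $\st{q,\{a\}}$ are $\st{s_1,\{b\}}$ and
  $\st{s_2,\{c\}}$. Relate every two states with empty label, relate
  $\st{c;\pstop,\{c\}}$ to itself, and add the pairs
  \[
    \st{p,\{a\}}\sim\st{q,\{a\}},\qquad
    \st{s,\{b\}}\sim\st{s_1,\{b\}},\qquad
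    \st{s,\{c\}}\sim\st{s_2,\{c\}}.
  \]
  In each of the last two pairs both states have the same successors.
  This is thus a bisimulation, and it matches the initial states in
  both directions. By Proposition~\ref{p-bisim}, $\KK(p)$ and $\KK(q)$
  satisfy the same formulae.
\end{proof}

The conversion $\XX$ keeps that information, but tests with loops can
count.

\begin{lemma}
  \label{l-parity}
  No CTL* formula is equivalent under $\XX$ to the finite-state test
  $t=b;\pass\ch a;a;t$.
\end{lemma}

\begin{proof}
  Let $p_0=b;\pstop$ and $p_{n+1}=a;p_n$. Then $p_n\may t$ iff $n$ is
  even. The structure $\XX(p_n)$ is a single path, with label sequence
  $w_n=(\Delta a)^n\,\Delta\,b\,\Delta\,\emptyset^{\omega}$. Path
  quantifiers have no effect on a single path. It is therefore enough
  to consider formulae $\varphi$ built from atoms with Boolean
  connectives, $\X$, and $\U$. We show by induction that the truth
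  values of $\varphi$ on $w_n$ and on $aw_n$ are each eventually
  constant in $n$.

  Atoms and Boolean connectives are immediate. So is $\X$, because
  deleting the first letter turns $w_{n+1}$ into $aw_n$ and $aw_n$
  into $w_n$. Let $z_n\in\{0,1\}$ be the value of $\varphi\U\psi$ on
  $w_n$. Apply the law
  $\varphi\U\psi\equiv\psi\lor(\varphi\land\X(\varphi\U\psi))$ twice.
  By the induction hypothesis, $z_{n+1}=h(z_n)$ for all large $n$,
  where $h:\{0,1\}\to\{0,1\}$ is monotone and independent of $n$. Such
  a map is constant or the identity, so $z_n$ is eventually constant.
  One more application of the law gives the same for $aw_n$.
\end{proof}

Since it covers CTL*, this lemma is unaffected by the nonstandard
until and by the skipping of $\Delta$. The marks $\mathrm{start}(a)$
that \cite[Theorem~7]{bruda19} uses for loops are not propositions of
$\XX(p)$.

\section{Conversions That Do Exist}
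\label{s-yes}

Throughout this section $A$ is finite, and formulae are evaluated on
$\XX(p)$ with the standard semantics. Processes and tests are
otherwise unrestricted: they may have internal actions, cycles, and
infinitely many states. A test $t$ is \emph{sound} for $f$ if
$p\may t$ implies $\XX(p)\models f$ for all $p$. Let $\Gamma$ be the
disjoint union of $A$ and $2^A$.

\begin{theorem}
  \label{th-yes}
  Let $A$ be finite. Under $\XX$ with the standard CTL semantics:
  \begin{enumerate}
  \item There are CTL formulae $\Phi(\sigma)$, $\sigma\in\Gamma^*$,
    such that tests express exactly the same properties as the
    possibly infinite disjunctions $\bigvee_{\sigma\in L}\Phi(\sigma)$
    with $L\subseteq\Gamma^*$. Every finite acyclic test has an
    equivalent CTL formula, computable from the test.
  \item Every CTL formula $f$ has a sound finite-state test $\TT(f)$
    that is passed by every process that passes any sound test for
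    $f$. In particular, $f$ has an equivalent test if and only if it
    is equivalent to $\TT(f)$.
  \item Given $f$, one can compute $\TT(f)$ and decide whether it is
    equivalent to $f$.
  \end{enumerate}
\end{theorem}

Item~1 is proved in Section~\ref{s-test-ctl}. Items~2 and~3 follow
from Lemmata~\ref{l-best} and~\ref{l-eff} in Section~\ref{s-ctl-test}.

\subsection{From Failure Trace Tests to CTL Formulae}
\label{s-test-ctl}

For a process $s$ and $B\subseteq A$, write $s\go{B}s$ if $s$ has no
$\tau$-transition and $I(s)\cap B=\emptyset$. These \emph{refusal
steps} are only notation and add no edges to $\XX(s)$. The set
$\FT(p)\subseteq\Gamma^*$ of \emph{failure traces} of $p$ consists of
the words read along finite sequences of transitions and refusal steps
from $p$, with $\tau$ erased.

We read a test $t$ as an automaton over $\Gamma$. Visible transitions
are kept, and $\tau$-transitions are silent. A transition
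$t'\go{\theta}t''$ is relabelled $I(t')$ if $t'$ has neither a $\tau$-
nor a $\gamma$-transition, and is deleted otherwise. The states with a
$\gamma$-transition are accepting, and those transitions are then
deleted. Let $L(t)$ be the language accepted from $t$.

\begin{lemma}
  \label{l-aut}
  We have $p\may t$ iff $\FT(p)\cap L(t)\neq\emptyset$. Every
  $L\subseteq\Gamma^*$ equals $L(t)$ for some test $t$. From a finite
  automaton for $L$ one can compute such a test with finitely many
  states.
\end{lemma}

\begin{proof}
  A transition $t'\go{\theta}t''$ can be used in $s\|t'$ exactly when
  $t'$ has neither a $\tau$- nor a $\gamma$-transition and
  $s\go{I(t')}s$. A successful run therefore projects to a sequence of
  steps of $p$ and an accepting path of $t$ that read the same word.
  Conversely, two such sequences merge into a successful run. Before
  each letter, perform the pending $\tau$-moves of both sides. Then
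  perform the letter as a synchronization or a $\theta$-move. Finish
  with the remaining $\tau$-moves and $\gamma$.

  Now take a deterministic automaton for $L$, with transition function
  $\delta$ and countably many states (the words of $\Gamma^*$ will
  always do). For each state $z$, let $t_z$ be the choice among
  \[
    a;t_{\delta(z,a)}\quad(a\in A),\qquad
    \tau;\bigl(\Sigma\{b;\pstop:b\in B\}\ch\theta;t_{\delta(z,B)}\bigr)
    \quad(B\subseteq A),
  \]
  together with $\pass$ if $z$ is accepting. The branches $b;\pstop$
  never lead to acceptance, and the displayed $\theta$ is relabelled
  $B$. So $L(t_z)$ is the language accepted from $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-yes}(1)]
  Abbreviate $\E[\Delta\U(\Delta\land f)]$ by $\Diamond f$, and define
  \begin{align*}
    \Phi(\varepsilon)&=\top,\\
    \Phi(a\sigma)&=\Diamond\,\EX\bigl(a\land\EX\Phi(\sigma)\bigr),\\
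    \Phi(B\sigma)&=\Diamond\bigl(\lnot\EX(\Delta\lor
      \textstyle\bigvee_{b\in B}b)\land\Phi(\sigma)\bigr).
  \end{align*}
  Consider an LTS state $s$. The edges between $\Delta$-states are
  exactly the $\tau$-transitions, so $\Diamond f$ holds at $s$ iff
  zero or more $\tau$-transitions lead to a state satisfying $f$. The
  formula $\EX(a\land\EX f)$ holds at $s$ iff some $a$-transition
  leads to a state satisfying $f$. The formula
  $\lnot\EX(\Delta\lor\bigvee_{b\in B}b)$ holds at $s$ iff $s\go{B}s$.
  By induction on $\sigma$, therefore, $\XX(p)\models\Phi(\sigma)$ iff
  $\sigma\in\FT(p)$.

  By Lemma~\ref{l-aut}, $t$ is equivalent to
  $\bigvee_{\sigma\in L(t)}\Phi(\sigma)$, and every language occurs as
  some $L(t)$. If $t$ is finite and acyclic, then $L(t)$ is finite and
  can be listed.
\end{proof}

By Lemma~\ref{l-parity}, infinite disjunctions cannot be avoided in
general. By Lemma~\ref{l-K}, $\XX$ cannot be replaced by $\KK$.

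\subsection{From CTL Formulae to Failure Trace Tests}
\label{s-ctl-test}

Fix a formula $f$, and collect the failure traces that guarantee it:
\[
  W(f)=\{\sigma\in\Gamma^*: \XX(p)\models f
  \text{ for every process } p \text{ with } \sigma\in\FT(p)\}.
\]
By Lemma~\ref{l-aut},
\begin{equation}
  \label{eq-sound}
  t \text{ is sound for } f \iff L(t)\subseteq W(f).
\end{equation}
Our main task is to show that $W(f)$ is regular.

Let $C$ be the finite set of all subformulae of $f$, of $\EX\Delta$,
and of $\EX a$ for $a\in A$. The \emph{type} of a Kripke state is the
set of formulae of $C$ true in it. The type of a process $p$ is that
of the state $p$ in $\XX(p)$.

\begin{lemma}
  \label{l-type}
  Two Kripke states with the same label and the same set of successor
  types have the same type.
\end{lemma}

\begin{proof}
  The states agree on atoms, and on $\EX g$ for every $g\in C$. It
  follows by induction on $g\in C$ that they agree on $g$, using
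  \eqref{eq-exp} for the operators $\mathsf{EU}$ and $\mathsf{EG}$.
\end{proof}

Let $G_f$ be the finite graph whose vertices are the types of
processes. For $x\in\Gamma\cup\{\tau\}$, it has an edge
$\alpha\go{x}\beta$ if $p\go{x}p'$ for some processes $p$ of type
$\alpha$ and $p'$ of type $\beta$. Let $\Tr(\alpha)$ be the set of
words read along finite paths from $\alpha$, with $\tau$ erased.

\begin{lemma}
  \label{l-graft}
  A word belongs to $\Tr(\alpha)$ iff it is a failure trace of some
  process of type $\alpha$.
\end{lemma}

\begin{proof}
  Taking types turns a sequence of steps of a process into a path of
  $G_f$. For the converse we use induction on the length of a path
  from $\alpha$, the empty path being trivial. Let the first edge be
  $\alpha\go{x}\beta$, witnessed by $p\go{x}p'$, and let the rest of
  the path read $\sigma$. By induction, $\sigma\in\FT(q')$ for some
  process $q'$ of type $\beta$. It is enough to find a process $q$ of
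  type $\alpha$ with $q\go{x}q'$.

  Suppose that $x$ is a set $B$. Then $p=p'$ and $\alpha=\beta$. So
  $q'$ agrees with $p$ on $\EX\Delta$ and on every $\EX a$. Hence
  $q'\go{B}q'$, and we take $q=q'$.

  Otherwise take $q=p\ch x;q'$, added as a fresh state to the disjoint
  union of the two transition systems. The old states cannot reach
  $q$, so they keep their types. Neither $p$ nor $q$ has an edge to
  the sink. The transitions copied from $p$ give $q$ the same
  successor types as $p$, because $(q,a,r)$ and $(p,a,r)$ have the
  same type by Lemma~\ref{l-type}. The extra transition adds no new
  successor type. Indeed, if $x=\tau$ then $q'$ has the type of $p'$,
  and if $x\in A$ then $(q,x,q')$ has the type of $(p,x,p')$ by
  Lemma~\ref{l-type}. A last application of that lemma shows that $q$
  has type $\alpha$.
\end{proof}

\begin{lemma}
  \label{l-best}
  There is a finite-state test $\TT(f)$ with $L(\TT(f))=W(f)$. It is
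  sound for $f$, and $p\may t$ implies $p\may\TT(f)$ for every test
  $t$ that is sound for $f$.
\end{lemma}

\begin{proof}
  By Lemma~\ref{l-graft},
  \begin{equation}
    \label{eq-W}
    W(f)=\Gamma^*\setminus\bigcup\{\Tr(\alpha):
    \alpha\text{ a vertex of }G_f,\ f\notin\alpha\}.
  \end{equation}
  This language is regular, so Lemma~\ref{l-aut} provides $\TT(f)$. By
  \eqref{eq-sound}, this test is sound and $L(t)\subseteq L(\TT(f))$
  for every sound $t$. Lemma~\ref{l-aut} then gives the last claim.
\end{proof}

\begin{lemma}
  \label{l-eff}
  The test $\TT(f)$ can be computed from $f$, and it is decidable
  whether it is equivalent to $f$.
\end{lemma}

\begin{proof}
  Call a countable labelled tree a \emph{process tree} if it meets the
  following first-order conditions.
  \begin{itemize}
  \item Each node carries at most one proposition, and the root
    carries $\Delta$.
  \item A node labelled by an action has exactly one child, labelled
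    $\Delta$.
  \item An unlabelled node has exactly one child, which is unlabelled.
  \item A $\Delta$-node has at least one child. If it has an
    unlabelled child, it has no other.
  \end{itemize}
  The unfolding of any $\XX(p)$ is a process tree. Conversely, the
  $\Delta$-nodes of a process tree form an LTS. The $\tau$-successors
  of a node are its $\Delta$-children, and its $a$-successors are the
  children of its $a$-labelled children. Applying $\XX$ to this LTS
  and unfolding returns the tree. Unfolding preserves types, by
  Proposition~\ref{p-bisim}. It also preserves steps and failure
  traces, since each $\Delta$-node has the steps of the state that it
  copies. So we may quantify over process trees in place of processes.

  On process trees each relation $\go{x}$, $x\in\Gamma\cup\{\tau\}$,
  is first-order definable. Each CTL formula translates effectively
  into MSO, because $\mathsf{EU}$ and $\mathsf{EG}$ define the least
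  and the greatest set of nodes, respectively, that solve their
  equations in \eqref{eq-exp}. For $\alpha,\beta\subseteq C$,
  Proposition~\ref{p-rabin} therefore decides whether $\alpha$ is a
  vertex of $G_f$ and whether $\alpha\go{x}\beta$ is an edge. From
  $G_f$ and \eqref{eq-W} we compute a deterministic finite automaton
  for $W(f)$, with initial state $z_0$ and transition function
  $\delta$, and from that the test $\TT(f)$.

  Since $\TT(f)$ is sound, it fails to be equivalent to $f$ iff the
  root of some process tree satisfies $f$ and has no failure trace in
  $W(f)$. The second condition holds iff there are sets of nodes
  $Y_z$, one for each state $z$ of the automaton, such that:
  \begin{itemize}
  \item the root is in $Y_{z_0}$, and $Y_z=\emptyset$ for every
    accepting $z$;
  \item if $s\in Y_z$ and $s\go{x}s'$ with $x\in\Gamma\cup\{\tau\}$,
    then $s'\in Y_{\delta(z,x)}$, where $\delta(z,\tau)=z$.
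  \end{itemize}
  This is an MSO sentence, so Proposition~\ref{p-rabin} applies once
  more.
\end{proof}

\begin{example}
  A process satisfies $\EF b$ iff one of its failure traces contains
  the action $b$, so $\TT(\EF b)$ is equivalent to $\EF b$. At the
  other extreme, no process passes $\TT(\lnot\EF b)$. Every failure
  trace of a process $p$ is also one of $\tau;p\ch b;\pstop$, which
  satisfies $\EF b$.

  The formula $g$ of Lemma~\ref{l-notest} lies in between. Every
  process with a single trace containing both $b$ and $c$ passes
  $\TT(g)$. The process $u$ satisfies $g$ but does not pass, since
  otherwise $v$ would pass as well.
\end{example}

\section{Conclusions}
\label{s-end}

With three or more actions, CTL and failure trace testing are
incomparable under both conversions of \cite{bruda19}. A formula can
compare different branches of a computation, while a run of a test
follows only one. A test with a loop can count modulo two, which no
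formula can.

Mixed specifications remain possible to a limited extent. For finite
alphabets and the standard semantics on $\XX(p)$, finite acyclic tests
can be handed to an ordinary model checker, and an algorithm converts
every formula that has an equivalent test at all.

We have not tried to make that algorithm efficient. Nor have we
determined which finite-state tests with loops have a finite CTL
equivalent. This question is akin to deciding which linear-time
properties are expressible in CTL, a long-standing problem on which
\cite{bdmmp26} reports recent progress.

\end{document}
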